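# Markov chains with piecewise Lipschitz drifts approach well-posed differential inclusions at a cube-root rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gast and Gaujal showed that a Markov chain with small steps and a discontinuous drift converges to a differential inclusion. Their main theorem gives no speed, and their error bound needs a one-sided Lipschitz condition that fails in their mean field examples. We obtain speeds without this condition, for bounded drifts that are Lipschitz on each cell of a finite polyhedral partition.

Let $\gamma$ be the step size and $d$ the dimension, and fix a finite time horizon. If the noise is bounded in $L^2$, the chain lies within $O(\gamma^{1/(d+3)})$ of a path that solves the inclusion up to an integrated error of the same order. Suppose in addition that the noise is bounded in $L^p$ for some $p>2$, and that the inclusion is well-posed: its solutions are Lipschitz in the initial point and in an integrable forcing term. Then the chain is within $O(\gamma^{1/3})$ of the solution, and this exponent is optimal for the class.

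Under the same assumptions the error is $O(\gamma^{1/2})$ for piecewise constant drifts. It is also $O(\gamma^{1/2})$ in steady state, if the state space is compact and there is a globally exponentially stable equilibrium. This proves, for such systems, the $1/\sqrt N$ rate conjectured by Gast and Gaujal.

*Keywords:* mean field, fluid limit, differential inclusion, speed of convergence, stationary distribution.

## 1. Introduction

Deterministic approximations are a standard way to evaluate large queueing and computing systems. A Markov chain with steps of size $\gamma$ and a Lipschitz drift $f$ stays within $O(\sqrt\gamma)$ of the solution of $\dot y=f(y)$ on bounded time intervals [16]. For smooth drifts with an exponentially stable equilibrium, the same order holds in steady state [20].

Priorities, thresholds and finite buffers make $f$ discontinuous. Gast and Gaujal [13, Theorem 1] proved that the chain then approaches the set of solutions of a differential inclusion (DI)

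$$\dot y(t)\in F(y(t)),\tag{1}$$

where $F$ is the convexified drift. Related limit theorems appear in [18, 4], and the form of the limit at a discontinuity is studied in [6, 5]. These results give no error bound. Nguyen and Yin [17] obtain weak limits for centered and rescaled iterates.

Error bounds are known under structural conditions. The main one is the one-sided Lipschitz (OSL) condition $\langle y-y',u-u'\rangle\le\Lambda\|y-y'\|^2$ for $u\in F(y)$, $u'\in F(y')$. Under it, the inequality in [13, Theorem 4] has order $\gamma^{1/4}$ at a fixed confidence level, and Euler and upwind schemes have order $1/2$ [10, 9]. Linear sensitivity to perturbations is known for a strengthened OSL condition [2], for a class of Skorokhod problems [11], and for subgradient fields of polyhedral convex functions [19].

The OSL condition fails in very simple systems. Consider a buffer that empties into a second one:

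$$\dot y_1=-\mathbf 1_{y_1>0},\qquad \dot y_2=\mathbf 1_{y_1>0}.$$

At the points $(\eta,2\eta)$ and $(0,0)$, the inner product above equals $\eta$, while the squared distance is $5\eta^2$. A change of variables repairs this example. None was found in [13] for a server farm that both pushes and pulls jobs, or for a volunteer computing system. That paper ends by asking for a simpler condition that guarantees a speed, and conjectures the rate $1/\sqrt N$ in steady state.

We address both questions for bounded drifts that are Lipschitz on each of finitely many polyhedral cells. Theorem 1 makes the convergence theorem of [13] quantitative for all such drifts, even when (1) has several solutions. Our main result, Theorem 4, gives the rate $\gamma^{1/3}$ in every dimension, when (1) is well-posed and the noise has a bounded moment of order greater than two. Theorem 5 shows that the exponent is optimal, and that no rate survives if either well-posedness or piecewise Lipschitz continuity is dropped.

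We give two applications. Section 3 characterizes the piecewise constant fluid models whose error after $n$ steps is at most a constant times the initial error plus $\sqrt n$. Section 4 proves the steady state rate $1/\sqrt N$ for well-posed, exponentially stable models on a compact state space. It also derives error bounds for the two examples just mentioned.

## 2. Stochastic approximations with piecewise Lipschitz drifts

We first describe the model and give a bound that needs no assumption on the solutions of the DI (§2.1). We then state the sharp bound (§2.2) and transfer it to continuous time (§2.3).

### 2.1. The model and a general bound

Let $\ell_1,\dots,\ell_m$ be affine functions on $\mathbb R^d$ whose gradients have Euclidean norm one. The state space is a nonempty polyhedron $X=\{y:\ell_i(y)\ge0\text{ for }i\in I_0\}$, where $I_0\subset\{1,\dots,m\}$ may be empty. A *cell* is a maximal subset of $X$ on which every $\ell_i$ has a constant sign ($-$, $0$ or $+$). Cells can have any dimension.

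A function $f:X\to\mathbb R^d$ is *piecewise Lipschitz* if $\|f\|\le M$ and $f$ is $L$-Lipschitz on each cell. Its restriction to a cell $\sigma$ extends continuously to a function $f_\sigma$ on $\bar\sigma$. We put

$$F(y)=\operatorname{conv}\{f_\sigma(y):y\in\bar\sigma\}.$$

A *path* is an absolutely continuous function from an interval to $X$. Its *defect* is

$$\operatorname{def}(z)=\int\operatorname{dist}\big(\dot z(t),F(z(t))\big)\,dt .$$

The solutions of (1) are the paths of defect zero.

Let $Y^N$ be a Markov chain with states in $X$, written as

$$Y^N(k+1)=Y^N(k)+\gamma^N\big(f^N(Y^N(k))+U^N(k+1)\big),$$

where $U^N$ is a martingale difference sequence. For $p\ge2$, we say that it satisfies $(A_p)$ if:

- $\|U^N(k)\|_{L^p}\le b$ for all $k$;
- for each state $y$ there are $y'\in X$ and $u\in F(y')$ with $\|y-y'\|\le\delta^N$ and $\|f^N(y)-u\|\le\delta^N$.

The second condition measures the drift error as in [13]. When $f^N=f$, it holds with $\delta^N=0$, and $F$ is the convexified drift of that paper.

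We now drop the index $N$ and set

$$\varepsilon=\gamma+\delta,\qquad \bar Y(t)=Y(\lfloor t/\gamma\rfloor).$$

Unless stated otherwise, the constants $C$ and $\varepsilon_0\in(0,1]$ depend only on the $\ell_i$, $I_0$, $L$, $M$, $b$, $p$, the horizon $T$, and the constant $K$ of Definition 2 when it is assumed.

**Theorem 1.** *Let $f$ be piecewise Lipschitz and assume $(A_2)$. If $\varepsilon\le\varepsilon_0$, then*

$$\Big\|\inf_z\Big\{\sup_{0\le t\le T}\|\bar Y(t)-z(t)\|+\operatorname{def}(z)\Big\}\Big\|_{L^2}\le C\varepsilon^{1/(d+3)},$$

*where the infimum is over all paths on $[0,T]$.*

*Proof.* See Appendix B.2. □

Paths with converging initial points and vanishing defects approach the solution set (Lemma 11). For these chains, Theorem 1 therefore implies convergence to the solutions of (1). It also shows that convergence slower than every power of $\varepsilon$ can only come from the sensitivity of (1) to its initial point or to a small forcing term.

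### 2.2. Speed of convergence for well-posed inclusions

#### 2.2.1. The well-posedness condition

**Definition 2.** The DI is *well-posed* with constant $K\ge1$ if a solution on $[0,\infty)$ starts from each point of $X$, and if every solution $y$ and every path $z$ on $[0,t]$, $t\le1$, satisfy

$$\|z(t)-y(t)\|\le K\big(\|z(0)-y(0)\|+\operatorname{def}(z)\big).\tag{2}$$

Estimates of this type go back to Filippov [12]. Under (2) the solution from $x$ is unique, and we denote it by $\phi_t(x)$. By iteration, (2) holds for $t\le T$ with $K_T=K^{\lceil T\rceil}$.

Well-posedness is preserved by $C^1$ bi-Lipschitz changes of variables, since these change distances and defects by bounded factors. Existence of solutions is automatic if each point of $X$ is a limit of initial states of chains satisfying $(A_2)$ with $\varepsilon\to0$, by Theorem 1 and Lemma 11. This covers all the piecewise Lipschitz examples below.

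The following classical criterion [15] is convenient. With the Euclidean norm it is the OSL condition.

**Lemma 3.** *Let $|\cdot|_*$ be a norm and $\Lambda\ge0$. Suppose that for all $y,y'\in X$, $u\in F(y)$ and $u'\in F(y')$, some subgradient $\zeta$ of the norm at $y-y'$ satisfies $\langle\zeta,u-u'\rangle\le\Lambda|y-y'|_*$. Then (2) holds for some $K$.*

*Proof.* Let $\Delta=z-y$, and let $u(t)$ be the point of $F(z(t))$ nearest to $\dot z(t)$. For any subgradient $\zeta$ at $\Delta(t)$, the function $s\mapsto|\Delta(s)|_*-\langle\zeta,\Delta(s)\rangle$ is minimal at $t$. So for almost every $t$ we have $\frac d{dt}|\Delta|_*=\langle\zeta,\dot\Delta\rangle$ for all such $\zeta$. The hypothesis gives $\frac d{dt}|\Delta|_*\le\Lambda|\Delta|_*+|\dot z-u|_*$, and Gronwall's lemma applies. □

#### 2.2.2. The error bound and its optimality

**Theorem 4.** *Let $f$ be piecewise Lipschitz, let the DI be well-posed, and assume $(A_p)$ with $p>2$. If $\varepsilon\le\varepsilon_0$, every solution $y$ satisfies*

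$$\Big\|\sup_{0\le t\le T}\|\bar Y(t)-y(t)\|\Big\|_{L^p}\le C\Big(\|Y(0)-y(0)\|_{L^p}+\varepsilon^{1/3}\Big).$$

*If $f$ is constant on each cell, the exponent $1/3$ can be replaced by $1/2$. For $p=2$, both statements hold with the exponent lowered by any $\alpha\in(0,1/3)$, and with constants that depend on $\alpha$.*

*Proof.* See Appendices B.3 and B.4. □

The theorem makes no transversality assumption and places no bound on the number of switches. The solution may graze a discontinuity or slide along an intersection of several.

**Theorem 5.** *The following hold for chains with $f^N=f$, $\|U^N\|\le1$ and deterministic initial states.*

*(i) There is a piecewise Lipschitz $f$ on $\mathbb R^4$, with one hyperplane of discontinuity and a well-posed DI, and a constant $c>0$, such that for every small $\gamma$ some chain satisfies*
$$\mathbb E\|\bar Y(1)-\phi_1(Y(0))\|\ge c\gamma^{1/3}.$$
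*Its initial state depends on $\gamma$.*

*(ii) Let $\eta(\gamma)\to0$ as $\gamma\to0$. There are a drift, with a unique solution $y$ from the origin, and chains started at the origin, such that $\mathbb E\|\bar Y(1)-y(1)\|\ge\eta(\gamma)$ for all small $\gamma$. The drift can be chosen piecewise Lipschitz. It can instead be chosen bounded and continuous, with a well-posed equation.*

*Proof.* See Appendix B.5. □

### 2.3. Density dependent population processes

Let $X$ be compact. Let $D^N$ be a continuous time chain in $X$ that jumps from $y$ to $y+v/N$ at rate $N\beta_v(y)$, for $v$ in a finite set. Assume that each $\beta_v$ is Lipschitz on each cell, and put $f=\sum_v v\beta_v$.

Choose $\nu>\sup\sum_v\beta_v$ and $\gamma=1/(N\nu)$. Uniformization gives $D^N(t)=Y(\Pi(t))$, where $\Pi$ is a Poisson process of rate $1/\gamma$. The chain $Y$ has drift $f$, bounded noise, and the same stationary laws as $D^N$.

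**Corollary 6.** *If the DI is well-posed, then for each $p>2$, all large $N$ and every solution $y$,*

$$\Big\|\sup_{t\le T}\|D^N(t)-y(t)\|\Big\|_{L^p}\le C\big(\|D^N(0)-y(0)\|_{L^p}+N^{-1/3}\big),$$

*where $C$ also depends on the jumps and their rates.*

*Proof.* Let $\xi=\sup_{t\le T}|\gamma\Pi(t)-t|$. By Doob's inequality, $\|\xi\|_{L^p}\le CN^{-1/2}$. If $\xi\le1$, the error is at most $\sup_{t\le T+1}\|\bar Y(t)-y(t)\|+M\xi$. Otherwise it is at most $\xi\operatorname{diam}X$. Now apply Theorem 4. □

## 3. Application 1: Accuracy of fluid limits

In this section the $\ell_i$ are linear, so that the cells are cones. Let $Z$ be a Markov chain in $X$ whose drift $f$ is constant on each cell. Assume that its increments have $p$-th moments bounded uniformly in the state, for some $p>2$. Assume also that every point of $X$ is within a fixed distance of a state.

**Theorem 7.** *For such a chain, the following are equivalent.*

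*(a) There is $K'$ such that any two solutions of (1) satisfy $\|y(t)-y'(t)\|\le K'\|y(0)-y'(0)\|$ for $t\le1$.*

*(b) There is a constant $C$ such that, for all $n\ge1$, all initial states and all solutions $y$,*

$$\Big\|\max_{k\le n}\|Z(k)-y(k)\|\Big\|_{L^p}\le C\big(\|Z(0)-y(0)\|+\sqrt n\big).$$

*Proof.* Since $F$ is invariant under dilations, $t\mapsto\lambda y(t/\lambda)$ is a solution whenever $y$ is one and $\lambda>0$.

Assume (b). Apply it to $ny(\cdot/n)$ and $ny'(\cdot/n)$, with $Z(0)$ at bounded distance from $ny(0)$. Dividing by $n$ and letting $n\to\infty$ gives (a).

Assume (a). Solutions exist and are unique, and we now prove (2). On a cell $\sigma$, the map $F$ equals a fixed polytope $F_\sigma$. Let $T_\sigma$ be the linear span of $\sigma$. We claim that for $x\in\sigma$ and $v\in T_\sigma$,

$$\limsup_{h\downarrow0}h^{-1}\|x+hv-\phi_h(x)\|\le C\operatorname{dist}(v,F_\sigma),\tag{3}$$

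with $C$ depending on $f$.

If $F_\sigma\cap T_\sigma$ is empty, the distance is bounded below by a positive constant, while the left side is at most $\operatorname{dist}(v,F_\sigma)+2M$. Otherwise each $w\in F_\sigma\cap T_\sigma$ gives a local solution $x+hw$, so there is only one such $w$. The left side is then $\|v-w\|$, and Hoffman's bound (Appendix A) gives (3).

We conclude with the usual error formula for Lipschitz semigroups [7]. For a path $z$, put $g(s)=\phi_{t-s}(z(s))$. Then

$$\|g(s+h)-g(s)\|\le K'\|z(s+h)-\phi_h(z(s))\|,$$

so $g$ is absolutely continuous. The derivative of $\ell_i(z)$ vanishes almost everywhere on its zero set. Hence $\dot z\in T_\sigma$ almost everywhere on $\{z\in\sigma\}$, and (3) yields $\|g(t)-g(0)\|\le CK'\operatorname{def}(z)$. Together with (a), this proves (2).

Theorem 4, applied to $Z/n$ with $\gamma=1/n$ and $T=1$, gives (b) for large $n$. The remaining values of $n$ are covered by enlarging $C$. □

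For subgradient fields of polyhedral convex functions, a bound of this form follows from [19]. Theorem 7 needs neither a potential nor a nonexpansive flow.

## 4. Application 2: Accuracy of mean field limits

### 4.1. Stationary regime

We call $y^*\in X$ *exponentially stable* if there are $C_0,c_0>0$ such that $\|\phi_t(x)-y^*\|\le C_0e^{-c_0t}\|x-y^*\|$ for all $x\in X$ and $t\ge0$. The point $y^*$ may lie on any number of discontinuities.

**Theorem 8.** *Let $X$ be compact, $f$ piecewise Lipschitz, the DI well-posed and $y^*$ exponentially stable. If $Y$ is stationary and satisfies $(A_p)$ with $p>2$, then for $\varepsilon\le\varepsilon_0$,*

$$\|Y(0)-y^*\|_{L^p}\le C\sqrt\varepsilon .$$

*The constants also depend on $y^*$, $C_0$ and $c_0$. For the processes of §2.3 the bound is $C/\sqrt N$.*

*Proof.* See Appendix B.6. □

### 4.2. A server farm with push and pull strategies

In the model of [13, §4.3], there are $N$ servers with finite buffers of size $B$ and service rate $1-q_1$. A central server of rate $Nq_1$ serves a longest queue. Jobs arrive at rate $N\lambda$. Each joins a shortest queue with probability $q_2$, and a uniformly chosen queue otherwise.

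Let $s_i$ be the fraction of servers with at least $i$ jobs, with $s_0=1$ and $s_{B+1}=0$. On $X=\{1\ge s_1\ge\dots\ge s_B\ge0\}$ the drift is

$$f_i=\Phi_{i-1}-\Phi_i+\Psi_{i+1}-\Psi_i,$$

where

$$\Phi_i=\lambda(1-q_2)s_i+\lambda q_2a_i,\qquad\Psi_i=(1-q_1)s_i+q_1c_i,$$

with $a_i=\mathbf 1_{s_i=1}$ and $c_i=\mathbf 1_{s_i>0}$. In particular $\Phi_0=\lambda$ and $\Psi_{B+1}=0$.

Every element of $F(s)$ has the same form, with $a_i,c_i\in[0,1]$ for $1\le i\le B$. These satisfy $a_i=0$ if $s_i<1$, and $c_i=1$ if $s_i>0$.

**Proposition 9.** *Let $\lambda,q_1\in[0,1)$ and $q_2\in[0,1]$. The DI is well-posed and has an exponentially stable point $s^*$. Hence the transient error is $O(N^{-1/3})$ and the stationary error is $O(N^{-1/2})$.*

*Proof.* Take $u\in F(s)$ and $u'\in F(s')$, and let $\Delta$ denote differences. If $\Delta s_i\ne0$, then $\Delta\Phi_i$ and $\Delta\Psi_i$ have its sign or vanish. If $\Delta s_i=0$, at most one of them is nonzero. So the three numbers have a common weak sign $\zeta_i\in\{-1,1\}$.

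For weights $m_1,\dots,m_B>0$, with $m_0=m_{B+1}=0$, this gives

$$\sum_{i=1}^Bm_i\zeta_i\Delta u_i\le\sum_{i=1}^B\Big[(m_{i+1}-m_i)|\Delta\Phi_i|-(m_i-m_{i-1})|\Delta\Psi_i|\Big].\tag{4}$$

With equal weights the right side is nonpositive, so Lemma 3 gives well-posedness.

By Brouwer's theorem, the fixed point sets of the maps $\phi_{2^{-n}}$ are nonempty. They are compact and nested, so there is an equilibrium $s^*$. Summing the coordinates of $0\in F(s^*)$ gives $\Psi_1^*=\lambda-\Phi^*_B\le\lambda$. Since $s_1=1$ forces $\Psi_1=1$, we have $s_1^*<1$.

Take $s'=s^*$, $u'=0$ and $\varrho=(1-q_1)/2$. Then

$$|\Delta\Phi_i|\le|\Delta s_i|+\mathbf 1_{s_1=1},\qquad|\Delta\Psi_i|\ge2\varrho|\Delta s_i|,\qquad|\Delta\Psi_1|\ge(1-\lambda)\mathbf 1_{s_1=1}.$$

Choose $m_i=(1-\lambda)^{-1}+\varrho+\dots+\varrho^i$. The right side of (4) is at most

$$-\sum_i\varrho^{i+1}|\Delta s_i|+\Big(\sum_i\varrho^{i+1}-1\Big)\mathbf 1_{s_1=1}\le-\varrho^{B+1}\sum_i|\Delta s_i|.$$

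As in Lemma 3, the left side of (4) is the derivative of $\sum_im_i|s_i-s_i^*|$ along a solution. This norm therefore decays exponentially. Corollary 6 and Theorem 8 give the error bounds. □

The stationary order cannot be improved in general. For $q_1=q_2=0<\lambda$, the variable $s_1$ is an average of $N$ independent nondegenerate Bernoulli variables.

### 4.3. Volunteer computing

In the model of [13, §4.4], let $y_1,y_2,y_3$ be the fractions of busy, available and unavailable hosts. Let $y_4\in[0,C_{\max}]$ be the rescaled backlog, with $C_{\max}$ a positive integer. The drift is

$$f(y)=Gy+\mu y_2\,\theta\,(1,-1,0,-1)+\lambda\theta'(0,0,0,1).$$

Here $G$ is a constant matrix, $\mu$ is the rate at which hosts fetch jobs, $\theta=\mathbf 1_{y_4>0}$ and $\theta'=\mathbf 1_{y_4<C_{\max}}$. In $F$, the factor $\theta$ ranges over $[0,1]$ when $y_4=0$, and $\theta'$ does so when $y_4=C_{\max}$.

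**Proposition 10.** *This DI is well-posed, so the transient error is $O(N^{-1/3})$.*

*Proof.* Put $P=\mu y_2\Delta\theta$ and $Q=-\lambda\Delta\theta'$. Then $\Delta u=(P,-P,0,-P-Q)+O(\|\Delta y\|)$. As above, $P$, $Q$ and $\Delta y_4$ have a common weak sign. Use the norm $|y_1|+|y_2|+|y_3|+2|y_4|$, and a subgradient $\zeta$ whose last coordinate is twice that sign. Then

$$\langle\zeta,\Delta u\rangle\le2|P|-2|P|-2|Q|+O(\|\Delta y\|),$$

and Lemma 3 applies. □

## 5. Conclusion and future work

For bounded drifts that are Lipschitz on finitely many polyhedral cells, well-posedness of the limit is enough to bound the approximation error. With a noise moment of order greater than two, the worst-case order is $\gamma^{1/3}$. It improves to $\gamma^{1/2}$ for piecewise constant drifts, and in steady state for exponentially stable systems on a compact set.

Several questions remain. The lower bound uses rapidly oscillating coefficients, and we do not know whether polynomial pieces always give the transient order $\gamma^{1/2}$. In particular, we do not claim that the transient bounds of Propositions 9 and 10 are sharp. We have not treated curved discontinuities, nor removed the small loss in the exponent when $p=2$.

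## Appendix A. Polyhedral inclusions

We use two standard facts. The first is Hoffman's bound [14]. For a feasible finite system of linear equalities and inequalities, the distance from any point to the solution set is at most a constant, depending only on the system, times the largest violation at that point.

The second holds because $F$ is bounded and upper semicontinuous with compact convex values. It follows from the Arzelà–Ascoli theorem and the convergence theorem of [1, §1.4].

**Lemma 11.** *If paths $z_n$ on $[0,T]$ satisfy $z_n(0)\to y_0$ and $\operatorname{def}(z_n)\to0$, then a subsequence converges uniformly to a solution starting from $y_0$.*

### Appendix A.1. Frozen systems

A system is *conical* if, after a translation, all the $\ell_i$ are linear and $f$ is constant on each cell. We then write:

- $V=\bigcap_i\ker\ell_i$, which is contained in $X$ and whose codimension is the *rank*;
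- $\pi$ for the orthogonal projection on $V$;
- $r(x)=\|x-\pi x\|$, which is a seminorm.

The set $X$ and the map $F$ are invariant under dilations and under translations by $V$. The closure of every cell contains $V$. Hence $F(x)\subset F(0)$ for all $x$, with equality on $V$.

Return to a general system, and let $a\in X$. The *star* $\operatorname{st}(a)$ is the open convex set on which every $\ell_i$ with $\ell_i(a)\ne0$ has the same strict sign as at $a$. The *frozen system* at $a$ keeps only the $\ell_i$ that vanish at $a$. Its state space $X_a$ is defined by those of them with $i\in I_0$, and its drift is

$$f_a(x)=\lim_{\lambda\downarrow0}f(a+\lambda(x-a)).$$

This system is conical. We denote its convexified drift by $F_a$.

Inside $\operatorname{st}(a)$ the two systems have the same state space and the same cells. Each such cell $\sigma$ has $a$ in its closure, and $f_a=f_\sigma(a)$ on it. Therefore the Hausdorff distance satisfies

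$$d_H(F(x),F_a(x))\le L\|x-a\|\qquad\text{for }x\in X\cap\operatorname{st}(a)=X_a\cap\operatorname{st}(a).\tag{A.1}$$

If the original system is conical, then $F=F_a$ on this set, and $\operatorname{st}(a)+V=\operatorname{st}(a)$. If moreover $a\notin V$, the frozen system has a smaller rank.

Below, $\mathbb B(x,\rho)$ denotes a closed ball.

**Lemma 12.** *There are $\kappa\ge1$ and $\rho_0>0$ with the following property. For $x\in X$ and $0<\rho\le\rho_0$, some $a\in X$ satisfies $\|a-x\|\le\kappa\rho$ and $\mathbb B(x,\rho)\subset\operatorname{st}(a)$. In a conical system this holds for all $\rho>0$, and $a\notin V$ if $r(x)\ge2\kappa\rho$.*

*Proof.* For a set $I$ of indices, let $P_I=\{z\in X:\ell_i(z)=0\text{ for }i\in I\}$. If $P_I$ is nonempty, Hoffman's bound gives $\operatorname{dist}(x,P_I)\le c\max_{i\in I}|\ell_i(x)|$ on $X$. If it is empty, then $\max_{i\in I}|\ell_i|\ge\rho_1>0$ on $X$, because a linear program attains its infimum. Choose $c\ge2$ and $\rho_1$ valid for all $I$, and put $\kappa=c^{m+1}$ and $\rho_0=\rho_1/\kappa$.

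One of the intervals $(c^j\rho,c^{j+1}\rho]$, $0\le j\le m$, contains none of the $m$ numbers $|\ell_i(x)|$. For this $j$, let $I=\{i:|\ell_i(x)|\le c^j\rho\}$. Then $P_I$ contains a point $a$ with $\|a-x\|\le c^{j+1}\rho$. Each $\ell_i$ with $i\notin I$ has a constant strict sign on $\mathbb B(x,c^{j+1}\rho)$, so this ball lies in $\operatorname{st}(a)$.

The conical case follows by dilation. If $r(x)\ge2\kappa\rho$, then $r(a)\ge\kappa\rho>0$. □

Up to translation, only finitely many families of affine functions occur in frozen systems. We take $\kappa$ valid for all of them.

**Lemma 13.** *If the DI is well-posed with constant $K$, so is each frozen system, and for it (2) holds for all $t\ge0$.*

*Proof.* Translate so that $a=0$, and fix $x\in X_a$ and $t>0$. For small $\lambda$, the function $y_\lambda(s)=\phi_{\lambda s}(\lambda x)/\lambda$ is a path in $X_a$ on $[0,t]$. Its frozen defect is $O(\lambda)$ by (A.1). By Lemma 11, a subsequence converges to a frozen solution $y$ starting from $x$.

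Let $z$ be a path in $X_a$ on $[0,t']$, $t'\le t$, with frozen defect $\operatorname{def}_a(z)$. For small $\lambda$, the path $s\mapsto\lambda z(s/\lambda)$ lies in $X\cap\operatorname{st}(a)$ and has defect at most $\lambda\operatorname{def}_a(z)+O(\lambda^2)$. Apply (2) at time $\lambda t'$, divide by $\lambda$, and pass to the limit. We get

$$\|z(t')-y(t')\|\le K\big(\|z(0)-x\|+\operatorname{def}_a(z)\big).$$

In particular, $y$ is the only frozen solution from $x$. □

### Appendix A.2. Perturbed trajectories

A *perturbed trajectory* is a pair of measurable functions $x(t)\in X$ and $u(t)\in F(x(t))$. We do not assume that $x$ is continuous. For $s\le t$, put

$$\operatorname{res}(s,t)=\Big\|x(t)-x(s)-\int_s^tu\Big\|.$$

Let $\Gamma(s,t)$ be the infimum of the defects of paths on $[s,t]$ from $x(s)$ to $x(t)$. Both quantities are subadditive under subdivision. Note that a path $z$ on $[s,t]$ stays within $M(t-s)+\operatorname{def}(z)$ of its initial point.

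The next lemma lets us ignore everything that happens between two visits near $V$.

**Lemma 14.** *In a conical system, $\Gamma(s,t)\le2r(x(s))+2r(x(t))+\operatorname{res}(s,t)$.*

*Proof.* Assume $s<t$. The mean $\bar u$ of $u$ over $[s,t]$ belongs to $F(0)$. Move linearly from $x(s)$ to $\pi x(s)$ in a short time $\tau$, then to $\pi x(t)$ in time $t-s-2\tau$, and then to $x(t)$.

The first and last segments have total defect at most $r(x(s))+r(x(t))+2M\tau$. The middle segment lies in $V$, where $F=F(0)$. Its defect is at most

$$\|\pi x(t)-\pi x(s)-(t-s-2\tau)\bar u\|\le r(x(s))+r(x(t))+\operatorname{res}(s,t)+2M\tau .$$

Let $\tau\to0$. □

We will also use the following operation, which we call *freezing on a ball*. Suppose that $x$ stays in a ball of radius $\rho\le\rho_0$ centered in $X$. Take $a$ from Lemma 12 and put $L'=(\kappa+1)L$. By (A.1), $F$ and $F_a$ differ by at most $L'\rho$ on the ball. Projecting $u(t)$ on $F_a(x(t))$ gives a perturbed trajectory of the frozen system, with residual at most $\operatorname{res}(s,t)+L'\rho(t-s)$.

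## Appendix B. Proofs of Theorems 1, 4, 5 and 8

We first turn the chain into a perturbed trajectory. The upper bounds are then proved path by path, by freezing the drift on short intervals and using induction on the rank.

The division into times near and far from the most singular set, within an induction on dimension, follows Sharifnassab, Tsitsiklis and Golestani [19]. Their setting has a convex potential and solutions made of boundedly many segments, and neither is available here. Stratifications are also used in [8] to obtain rates for subgradient descent.

### Appendix B.1. Estimates on the noise

On $[k\gamma,(k+1)\gamma)$, let $(x(t),u(t))$ be a pair $(y',u)$ given by $(A_p)$ for the state $Y(k)$. Then $\|x-\bar Y\|\le\delta$.

Let $W_k=\gamma\sum_{i=1}^kU(i)$. For $0\le t-s\le1$, with $i=\lfloor s/\gamma\rfloor$ and $j=\lfloor t/\gamma\rfloor$,

$$\operatorname{res}(s,t)\le\|W_j-W_i\|+2\delta+2M\gamma+\delta(t-s+\gamma)\le\|W_j-W_i\|+(2M+4)\varepsilon.\tag{B.1}$$

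We take expectations only of bounds derived from the right side, so the choice of $(y',u)$ need not be measurable in the state.

**Lemma 15.** *Let $p>2$ and $0<\alpha<1/2-1/p$. Let $J$ be an interval of length $h\in[\varepsilon,1]$. There is a random $A_J\ge(2M+4)\varepsilon^{1-\alpha}$ such that $\omega_J(t)=A_J(t+\varepsilon)^\alpha$ satisfies*

$$\operatorname{res}(s,t)\le\omega_J(t-s)\ \text{ on }J,\qquad\|\omega_J(h)\|_{L^p}\le C\sqrt{\varepsilon h}.$$

*For $p=2$ and $0<\alpha<1/2$, the same holds with an extra factor $\varepsilon^{-\alpha}$ in the last bound. In both cases $C$ depends on $\alpha$.*

*Proof.* We use dyadic chaining. The interval involves $n\le2h/\gamma$ steps. Let $H_l$ be the largest norm of an increment of $W$ over a dyadic block of $2^l$ of these steps. Burkholder's inequality gives

$$\|H_l\|_{L^p}\le C(n2^{-l})^{1/p}\gamma2^{l/2}.$$

Any range of steps is a disjoint union of dyadic blocks, with at most two of each length. Therefore

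$$\|W_j-W_i\|\le H\,(\gamma(j-i))^\alpha,\qquad H=2\sum_{2^l\le n}H_l\,(\gamma2^l)^{-\alpha}.$$

Summing the geometric series gives $\|H\|_{L^p}\le C\gamma^{1/2}h^{1/2-\alpha}$ if $p>2$, and $\|H\|_{L^2}\le C\gamma^{1/2-\alpha}h^{1/2}$ if $p=2$. Take $A_J=H+(2M+4)\varepsilon^{1-\alpha}$. The claims follow from (B.1) and $\varepsilon^{1-\alpha}h^\alpha\le\sqrt{\varepsilon h}$. □

### Appendix B.2. Proof of Theorem 1

Let $\theta=1/\lceil\varepsilon^{-1/(d+3)}\rceil$. For $0\le j\le d$, divide $[0,T]$ into intervals of length $h_j=T\theta^{d+1-j}$, said to have *level* $j$. These partitions are nested.

For an interval $J$ of level $0$, let $\eta(J)$ be the supremum over $J$ of the right side of (B.1). Extend $\eta$ additively to unions of such intervals. Then $\eta(I)$ bounds all residuals on $I$. For small $\varepsilon$ we have $\varepsilon\le h_0\le1$, and Doob's inequality gives

$$\|\eta([0,T])\|_{L^2}\le C\sqrt{\varepsilon/h_0}\le C\theta.\tag{B.2}$$

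*Conical systems.* Consider a conical system of rank at most $j$, and an interval $I$ of level $j$. Take any perturbed trajectory on $I$, and any additive $\eta$ that bounds its residuals in the above sense. We claim that

$$\Gamma(I)\le C_j\big(\eta(I)+\theta|I|\big).\tag{B.3}$$

For $j=0$ we have $r\equiv0$, and Lemma 14 applies.

Assume the claim for $j-1$. For each $J\subset I$ of level $j-1$, let $x_J$ be the value of $x$ at its left endpoint, and put

$$\rho_J=(M+C_{j-1}+1)(|J|+\eta(J)).$$

The set $x(J)$ lies in $\mathbb B(x_J,\rho_J)$. Call $J$ *far* if $r(x_J)\ge2\kappa\rho_J$, and *near* otherwise.

If $J$ is far, Lemma 12 places this ball in a star on which the system agrees with one of smaller rank. The induction hypothesis applies to that system. Its connecting paths whose defects are within $|J|$ of the infimum remain in the ball, by the choice of $\rho_J$. They are thus paths of the original system with the same defects. Hence $\Gamma(J)\le C_{j-1}(\eta(J)+\theta|J|)$.

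At both endpoints of a near interval, $r(x)\le(2\kappa+1)\rho_J\le C(\theta|I|+\eta(I))$. If there are near intervals, apply Lemma 14 once, from the start of the first to the end of the last. All remaining intervals are far, and adding the costs proves (B.3).

*General systems.* Let $I$ have level $d$, so that $|I|=T\theta$. Put $\rho=2(M+C_d+1)(|I|+\eta(I))$.

If $\rho\le\rho_0$, freeze on $\mathbb B(x_I,\rho)$. By (B.3), the frozen cost is at most $C_d(\eta(I)+L'\rho|I|+\theta|I|)$. For small $\theta$ we have $C_dL'|I|\le1/2$, so nearly optimal connecting paths stay in the ball. Their true defects exceed their frozen defects by at most $L'\rho|I|$. It follows that

$$\Gamma(I)\le C(\eta(I)+\theta|I|).$$

If $\rho>\rho_0$ and $\theta$ is small, then $\eta(I)\ge|I|$. The straight segment has defect at most $2M|I|+\eta(I)$, so the same bound holds.

Concatenating nearly optimal paths gives a path $z$ with $\operatorname{def}(z)\le C(\eta([0,T])+\theta)$. It agrees with $x$ at the endpoints of all intervals of level $d$. Hence

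$$\sup_{[0,T]}\|\bar Y-z\|\le\delta+2MT\theta+\eta([0,T])+\operatorname{def}(z).$$

The theorem follows from (B.2). □

### Appendix B.3. Well-posed conical systems

In a well-posed system, define the local error $e(s,t)=\|x(t)-\phi_{t-s}(x(s))\|$. Telescoping the points $\phi_{t_n-t_i}(x(t_i))$, for $t_0\le\dots\le t_n$, gives

$$e(t_0,t_n)\le K_T\sum_ie(t_i,t_{i+1}).\tag{B.4}$$

In a conical system $K_T$ can be replaced by $K$, by Lemma 13. We also have the trivial bound

$$e(s,t)\le2M(t-s)+\operatorname{res}(s,t).\tag{B.5}$$

The following proposition is the main step. Its constant does not depend on the values of the drift, which lets us apply it to all frozen systems at once.

**Proposition 16.** *Consider a conical system that is well-posed with constant $K$. Let $\omega(t)=A(t+\varepsilon)^\alpha$, where $0<\alpha<1$, $\varepsilon>0$, $A>0$ and $A\ge M\varepsilon^{1-\alpha}$. If a perturbed trajectory satisfies $\operatorname{res}(s,t)\le\omega(t-s)$ for all $s\le t$, then*

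$$e(s,t)\le C\,\omega(t-s)\qquad\text{for all }s\le t,$$

*where $C$ depends only on $K$, $\alpha$, the $\ell_i$ and $I_0$.*

*Proof.* By (2) and Lemma 14,

$$e(s,t)\le K\big(2r(x(s))+2r(x(t))+\omega(t-s)\big).\tag{B.6}$$

This settles rank zero. We argue by induction on the rank, and let $C'\ge3$ be a constant valid for all systems frozen at points outside $V$. By (B.5), $e(s,t)\le3\omega(t-s)$ whenever $t-s\le\varepsilon$.

**Step 1: a bound on the speed of solutions.** Let $n$ be the number of cells, and $y$ a solution on a compact interval $I$. We show that there is a set $S\subset I$ of at most $n+1$ times such that

$$r(\dot y(t))\operatorname{dist}(t,S)\le(3K+1)\,r(y(t))\qquad\text{for almost every }t.\tag{B.7}$$

By uniqueness, the flow commutes with translations by $V$, and $\phi_t(\lambda\xi)=\lambda\phi_{t/\lambda}(\xi)$. In particular $\phi_t(0)=tv$ for some vector $v$. Comparing the solutions from $\xi$ and $\pi\xi$ gives

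$$\|\phi_t(\xi)-\pi\xi-tv\|\le Kr(\xi).\tag{B.8}$$

We now use the scaling argument of Bénilan and Crandall [3]. For $\xi'=\xi-\pi\xi$,

$$\|\lambda\phi_{t/\lambda}(\xi')-\phi_t(\xi')\|\le K|\lambda-1|\,r(\xi).$$

Differentiating at $\lambda=1$ gives $\|\phi_t(\xi')-t\dot\phi_t(\xi')\|\le Kr(\xi)$. With (B.8), we obtain

$$t\,\|\dot\phi_t(\xi)-v\|\le2Kr(\xi)\tag{B.9}$$

at every time $t>0$ of differentiability.

For almost every $t$ with $y(t)$ in a cell $\sigma$, the velocity lies both in $F(\sigma)$ and in the linear span of $\sigma$. This intersection has at most one element, since each element generates a local solution. So, outside a null set, $\dot y$ takes at most $n$ values.

For each such value $w$, let $t_w$ be the supremum of the interior times at which $\dot y=w$. If $\dot y(t)=w$, apply (B.9) with $\xi=y(t)$ to get

$$(t_w-t)\|w-v\|\le2Kr(y(t)).$$

Next, let $t_*$ minimize $r(y(\cdot))$ on $I$. Applying (B.8) between $t$ and $t_*$, in their time order, gives

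$$|t-t_*|\,r(v)\le(K+1)\,r(y(t)).$$

Since $r(w)\le\|w-v\|+r(v)$, the set $S$ formed by $t_*$ and the $t_w$ satisfies (B.7).

**Step 2: a partition of time.** Suppose $|I|\le h$. We construct a finite partition of $I$ into intervals $J$ with

$$\sum_J\omega(|J|)\le C_1\omega(h),\tag{B.10}$$

where $C_1\ge1$ depends only on $n,K,\kappa,\alpha$. Each $J$ will either have length at most $\varepsilon$ or satisfy

$$r(y(t)-y(s))\le\frac{r(y(s))}{4\kappa}\qquad\text{for }s=\min J,\ t\in J.\tag{B.11}$$

Add the endpoints of $I$ to $S$, and split each gap of $S$ at its midpoint. Fix $\vartheta>0$ with $e^{(3K+1)\vartheta}-1\le1/(4\kappa)$. Cut a half-gap of length $l$ at the distances $l_j=l(1+\vartheta)^{-j}$ from its endpoint in $S$, stopping at the first $j$ with $l_j\le\varepsilon$.

The piece adjacent to $S$ has length at most $\varepsilon$, and contributes at most $\omega(h)$ to the sum. Every other piece has $|J|=\vartheta\operatorname{dist}(J,S)$, so (B.7) and Gronwall's lemma give (B.11). The piece between $l_{j+1}$ and $l_j$ contributes at most $A(2l_j)^\alpha$, because $\varepsilon<l_j$. These bounds form a geometric series. There are at most $2(n+2)$ half-gaps, so (B.10) follows.

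**Step 3: trajectories that stay away from $V$.** Put

$$D=KC'C_1\omega(h),\qquad R=14\kappa D.$$

Suppose that $r(x)>R$ on an interval $I=[t_0,t_1]$ of length at most $h$. Let $y(t)=\phi_{t-t_0}(x(t_0))$. We show that $\|x-y\|\le D$ on $I$.

Assume that this holds on $[t_0,\tau]$, as it does for $\tau=t_0$. Let $\tau'=\min(\tau+\varepsilon,t_1)$. On $[t_0,\tau']$ we then have

$$\|x-y\|\le D+2M\varepsilon+\omega(h)\le2D.$$

Take an interval $J$ of the partition from Step 2, with $s=\min J\le\tau'$. We claim that

$$e(s,t)\le C'\omega(|J|)\qquad\text{for }t\in J,\ t\le\tau'.\tag{B.12}$$

This is already known if $|J|\le\varepsilon$. Otherwise (B.11) holds. Put $\rho=r(y(s))/(2\kappa)$, and note that $\rho\ge(R-2D)/(2\kappa)\ge6D$. Lemma 12 gives $a\notin V$ with $\mathbb B(y(s),\rho)+V\subset\operatorname{st}(a)$.

For the times considered, $r(x(t)-y(s))\le\rho/2+2D$. So $x$ stays in this star, and is a perturbed trajectory of the system frozen at $a$. By induction, the frozen solution from $x(s)$ stays within $C'\omega(|J|)\le D$ of $x$. Its distance to $y(s)+V$ is thus at most $\rho/2+3D\le\rho$. It too stays in the star, so it is the solution of the original system. This proves (B.12).

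Now (B.4), (B.10) and (B.12) give $\|x-y\|\le D$ on $[t_0,\tau']$. Finitely many repetitions cover $I$.

**Step 4: arbitrary trajectories.** Fix $s<t$, and define $D$ and $R$ with $h=t-s$. Let $E$ be the set of times in $[s,t]$ at which $r(x)\le R$. If $E$ is empty, Step 3 applies.

Otherwise choose $s'\le t'$ in $E$ with $s'<\inf E+\varepsilon$ and $t'>\sup E-\varepsilon$. Cut $[s,t]$ at those of the points $s'-\varepsilon$, $s'$, $t'$, $t'+\varepsilon$ that it contains. The two outer pieces, if present, avoid $E$. The two pieces next to $[s',t']$ have length at most $\varepsilon$. On $[s',t']$ we use (B.6). By (B.4),

$$e(s,t)\le K\big(2D+6\omega(h)+K(4R+\omega(h))\big)\le C\omega(h).\qquad\square$$

### Appendix B.4. Proof of Theorem 4

Fix $\alpha$ as in Lemma 15. Divide $[0,T]$ into intervals $J_i=[ih,(i+1)h]$, and put $\Omega_h=\sum_i\omega_{J_i}(h)$. For $p>2$ and $\varepsilon\le h\le1$, that lemma gives

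$$\|\Omega_h\|_{L^p}\le C\sqrt{\varepsilon/h}.\tag{B.13}$$

Write $\operatorname{osc}_Jy$ for the diameter of $y(J)$.

**Proposition 17.** *Under the assumptions of Theorem 4, there are $h_*\in(0,1]$ and $C$ with the following property. If $\varepsilon\le h\le h_*$ and $T/h$ is an integer, then for every sample path and every solution $y$,*

$$\sup_{[0,T]}\|\bar Y-y\|\le C\Big(\|Y(0)-y(0)\|+\Omega_h+Lh\sum_i\operatorname{osc}_{J_i}y\Big).$$

*Proof.* Fix $J=J_i=[s,s+h]$, and let $\tilde y(t)=\phi_{t-s}(x(s))$. Put

$$e_J=\sup_J\|x-\tilde y\|,\qquad o_J=\sup_J\|\tilde y-x(s)\|,\qquad\rho=e_J+o_J.$$

We first show that

$$e_J\le C\big(\omega_J(h)+Lh\,o_J\big).\tag{B.14}$$

By (B.5), $\rho\le3Mh+\omega_J(h)$. Choose $h_*$ with $6Mh_*\le\rho_0$. If $\rho>\rho_0$, then $\omega_J(h)\ge3Mh$, and (B.5) gives $e_J\le2\omega_J(h)$.

If $0<\rho\le\rho_0$, freeze on $\mathbb B(x(s),\rho)$, which contains both $x(J)$ and $\tilde y(J)$. The frozen residual of $x$ is bounded by the modulus of Proposition 16 with $A=A_J+L'\rho h^{1-\alpha}$. By that proposition and Lemma 13, $x$ is within $C(\omega_J(h)+2L'\rho h)$ of the frozen solution from $x(s)$.

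The path $\tilde y$ has frozen defect at most $L'\rho h$, so it is within $KL'\rho h$ of the same solution. Hence

$$e_J\le C\omega_J(h)+CLh(e_J+o_J).$$

Choosing $h_*$ with $CLh_*\le1/2$ proves (B.14).

Let $D_i=\sup_{t\le ih}\|x(t)-y(t)\|$. By (2), $o_{J_i}\le\operatorname{osc}_{J_i}y+(K+1)D_i$. So (B.4) and (B.14) give

$$D_{i+1}\le K_TD_0+C\sum_{j\le i}\big(\omega_{J_j}(h)+Lh\operatorname{osc}_{J_j}y+LhD_j\big).$$

The discrete Gronwall lemma and the bound $\|x-\bar Y\|\le\delta\le\Omega_h$ finish the proof. □

Since $\sum_i\operatorname{osc}_{J_i}y\le MT$, Proposition 17 and (B.13) bound the error in $L^p$ by

$$C\big(\|Y(0)-y(0)\|_{L^p}+\sqrt{\varepsilon/h}+Lh\big).$$

Take $h$ of order $\varepsilon^{1/3}$. If $f$ is constant on each cell, then $L=0$ and we keep $h$ fixed instead. For $p=2$, the right side of (B.13) has an extra factor $\varepsilon^{-\alpha}$, and the same choices apply. This proves Theorem 4. □

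### Appendix B.5. Proof of Theorem 5

In each example, the noise acts only on the coordinate named $u$, and consists of independent uniform signs. We write $S_k$ for their partial sums, and $n=\lfloor1/\gamma\rfloor$.

*Proof of (i).* Use coordinates $(\tau,v,u,w)$, and let

$$g(\tau,v)=\sum_{j\ge1}\big(2^{-j-2}-|v-2^{-j}|\big)^+\sin(2^j\tau).$$

The terms have disjoint supports and uniformly bounded Lipschitz constants, so $g$ is bounded and Lipschitz. Define

$$f=\big(1,\ 0,\ -g^+\mathbf 1_{u>0}+g^-\mathbf 1_{u<0},\ g^+\mathbf 1_{u>0}\big).$$

In an element of $F$, the two indicators are replaced by numbers $\theta,\theta'\in[0,1]$, which equal them when $u\ne0$. Up to $O(\|\Delta y\|)$, the difference of two velocities is $(0,0,-P-Q,P)$. Here $P=g^+\Delta\theta$ and $Q=-g^-\Delta\theta'$, with $g$ evaluated at the first point.

We have $P\Delta u\ge0$, $Q\Delta u\ge0$ and $PQ=0$. So $P$, $Q$ and $\Delta u$ have a common weak sign. Taking this sign as the $u$-coordinate of the subgradient, Lemma 3 applies with the $\ell^1$ norm. The DI is therefore well-posed.

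Choose $\rho=2^{-j}$ with $\rho\le\gamma^{1/3}<2\rho$, and start at $(0,\rho,0,0)$. The solution is $(t,\rho,0,0)$. At step $k$ of the chain, $g=(\rho/4)\sin(k\gamma/\rho)$. We have

$$u_k=\gamma S_k-w_k+w'_k,$$

where $w'_k$ is the accumulated upward drift. Both $w$ and $w'$ are nondecreasing.

Consider one period of the sine, of length $2\pi\rho$, with first step $k_0$. For small $\gamma$, the drift moves $u$ by at most $2\rho^2$ during this period. Put $\nu=\rho/\gamma$, which tends to infinity. By Donsker's theorem, the event

$$S_{k_0+k}-S_{k_0}>2\sqrt\nu\qquad\text{for all }\nu/2\le k\le7\nu$$

has probability at least some $c_1>0$. It is independent of the past. Note also that $2\gamma\sqrt\nu\ge2\rho^2$.

If $u_{k_0}\ge0$ and this event occurs, then $u>0$ on the part of the period where the sine is at least $1/2$. So $w$ grows by at least $\rho^2/8$. If $u_{k_0}<0$, the reflected event makes $w'$ grow by at least the same amount.

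There are at least $1/(7\rho)$ complete periods before step $n$. Hence $\mathbb E(w_n+w'_n)\ge c_1\rho/56$. Since $\mathbb Eu_n=\mathbb E(w'_n-w_n)$, we conclude that

$$\mathbb E|u_n|+2\,\mathbb Ew_n\ge c_1\rho/56\ge c_1\gamma^{1/3}/112 .$$

*Proof of (ii).* Choose a continuous nondecreasing function $g_0$ on $[0,1]$ with $g_0(0)=0$ and $g_0(s)\ge8\eta(s)$ for small $s>0$. Put $g(s)=g_0(s)+\sqrt s$.

For the first example, let $\psi$ be the inverse of $g$ on $[0,1]$, extended by constants outside this interval. It is Lipschitz. Let

$$f(\tau,u,w)=(1,\psi(\tau),\mathbf 1_{u<0}).$$

The unique solution from the origin has $u(t)>0$ for $t>0$, and $w\equiv0$. For small $\gamma$ and $1\le k\le g(\gamma)/\gamma$, the accumulated drift of $u_k$ is less than $\gamma$. So $u_k<0$ whenever $S_k\le-1$, which has probability at least $1/4$. Thus $\mathbb Ew_n\ge(g(\gamma)-\gamma)/4\ge\eta(\gamma)$.

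For the second example, extend $g$ to a bounded, continuous, odd, nondecreasing function, and let

$$f(u,w)=(-g(u),g(u)^+).$$

Solutions exist by Peano's theorem. The proof of Lemma 3 applies with $F=\{f\}$, the $\ell^1$ norm and $\Lambda=0$. The origin is an equilibrium.

For $k\ge1$, given the past, $u_k$ takes two equally likely values that are $2\gamma$ apart. Its law is symmetric, so $\mathbb P(u_k\ge\gamma)\ge1/4$. Thus $\mathbb Ew_n\ge(n-1)\gamma g(\gamma)/4\ge\eta(\gamma)$ for small $\gamma$. □

### Appendix B.6. Proof of Theorem 8

Translate so that $y^*=0$, and choose $T$ with $C_0e^{-c_0T}\le1/2$. Let $y$ be a solution and $\xi=\|y(0)\|$, so that $\|y(t)\|\le C_0\xi$ for all $t$. We claim that

$$t\,\|\dot y(t)\|\le C\xi\qquad\text{for almost every }t\le T.\tag{B.15}$$

Choose $\xi_0>0$ with $\mathbb B(0,C_0\xi_0)\subset\operatorname{st}(0)$. If $\xi>\xi_0$, the claim follows from $\|\dot y\|\le M$.

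Otherwise, take $\lambda<1$ close to $1$, and let $z(s)=\lambda y(s/\lambda)$. The points $z(s)$ and $y(s/\lambda)$ belong to the same cell, on which $F$ is $L$-Lipschitz in the Hausdorff distance. Since $\dot z(s)\in F(y(s/\lambda))$, the defect of $z$ on $[0,T]$ is at most $LTC_0(1-\lambda)\xi$. By (2),

$$\|z(t)-y(t)\|\le K_T(1+LTC_0)(1-\lambda)\xi .$$

Dividing by $1-\lambda$ and letting $\lambda\uparrow1$ gives $\|y(t)-t\dot y(t)\|\le C\xi$. This proves (B.15).

We bound the oscillation on $J_0$ by $2C_0\xi$, and integrate (B.15) over $[h,T]$. This yields

$$\sum_i\operatorname{osc}_{J_i}y\le C\xi\log(eT/h).$$

Now apply Proposition 17 to the random solution starting from $Y(0)$:

$$\|\bar Y(T)\|\le\Big(\tfrac12+Ch\log(eT/h)\Big)\|Y(0)\|+C\,\Omega_h .$$

Fix $h\le h_*$, independent of $\varepsilon$ and with $T/h$ an integer, so that the bracket is at most $3/4$. By stationarity, $\bar Y(T)$ and $Y(0)$ have the same $L^p$ norm, which is finite because $X$ is compact. For $\varepsilon\le h$, (B.13) therefore gives

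$$\tfrac14\|Y(0)\|_{L^p}\le C\sqrt{\varepsilon/h}.\qquad\square$$
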